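\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[utf8]{inputenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathtt{A}}
\newcommand{\Op}{\mathtt{L}}

\title[Neural network operators of convolution type]{A Short Proof of the Error Estimates for Logistic Neural Network Operators of Convolution Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give one short proof of the error estimates of Arif and Yurdakadim for their three convolution operators activated by the $B$-generalized logistic function. We work in their range $0<\alpha<1$, $n^{1-\alpha}>2$. For bounded continuous functions we recover their estimates exactly, for every $B>1$. For functions with a bounded continuous $N$-th derivative we obtain their estimates with smaller constants when $B\geq e$. Our bound holds for every $B>1$, but its exponentially small term contains a factor $(\ln B)^{-N}$ which is absent from theirs. We show that without this factor the pointwise higher order estimates are false for $B$ close to $1$.
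\end{abstract}

\maketitle

\section{Introduction and Motivation}

Artificial neural networks, starting with the perceptron \cite{Ros}, build complicated functions out of shifted and scaled copies of one activation function. Cybenko \cite{Cyb} showed that any continuous sigmoidal activation suffices to approximate all continuous functions on a cube. Neural network operators make such approximations explicit, and their errors can be measured by the modulus of continuity \cite{CE}, \cite{An97}, \cite{CS}, \cite{An24a}.

Operators of convolution type with a parametrized logistic activation were studied by Anastassiou \cite{An24}. Arif and Yurdakadim \cite{AY} treated a symmetrized and deformed logistic function with an arbitrary base $B>1$, and later the half hyperbolic tangent \cite{AY2}. The main result of \cite{AY} is an error estimate for a basic, a Kantorovich and a quadrature operator. It is given for continuous functions in Theorems 2--4 and for differentiable functions in Theorems 10--12 of that paper. The proofs in \cite{AY} and \cite{AY2}, the only ones known to us in this generality, quote the integral and the maximum of the kernel and bound the kernel pointwise by differentiating the activation function. Each operator is then treated twice, and the higher order proofs require sign distinctions in iterated integrals and further tail computations.

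In this note all six theorems come from the single pointwise inequality (\ref{key}). The kernel is the density of a sum $Z+U$, where $|U|\leq1$ and the distribution function of $Z$ is the symmetrized activation function itself. Its tails can therefore be read off from the activation function, and no pointwise bound on the kernel is needed. One Gamma integral then supplies all the moment bounds. No result of \cite{AY} is used. We also include the short arguments for global smoothness and for the iterated operators.

One correction is unavoidable. Parts (i)--(iii) of \cite[Theorems 10--12]{AY} are false for $B$ close to $1$ (Proposition \ref{false}). We prove them as stated for $B\geq e$, and for all $B>1$ with $(\beta\ln B)^N$ in place of $\beta^N$. Parts (iv) of these theorems, as well as Theorems 1--4 of \cite{AY}, are obtained as stated for all $B>1$.

The tools are classical. Writing a positive operator as an expectation and separating small from large deviations goes back to Bernstein \cite{Ber}; see also \cite[Chapter VII]{Fel} and \cite{AZ}. We separate them at the same point as \cite{AY}. The primitive of a centered difference of a sigmoid is a moving average of that sigmoid. This known fact is the analytic form of the representation by $Z+U$, and it appears for compactly supported kernels in \cite[Section 4]{AR}. Our contribution is the resulting short derivation, together with the correction.

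\section{Preliminaries}

Let $q,\beta>0$ and $B>1$. The activation function and the kernels of \cite{An24a}, \cite{AY} are
\[
\nu_{q,\beta}(x)=\frac{1}{1+qB^{-\beta x}},\qquad
G_{q,\beta}(x)=\frac{\nu_{q,\beta}(x+1)-\nu_{q,\beta}(x-1)}{2},
\]
and $\Psi=\frac12(G_{q,\beta}+G_{1/q,\beta})$. We put
\[
\lambda:=\beta\ln B,\qquad K:=\Big(q+\frac1q\Big)B^{\beta},\qquad
F:=\frac{\nu_{q,\beta}+\nu_{1/q,\beta}}{2}.
\]
The function $F$ is continuous and increases strictly from $0$ to $1$. Since $\nu_{1/q,\beta}(-y)=1-\nu_{q,\beta}(y)<qe^{-\lambda y}$, and likewise with $q$ and $1/q$ interchanged,
\begin{equation}\label{F}
F(-y)=1-F(y)<\frac12\Big(q+\frac1q\Big)e^{-\lambda y},\qquad y\in\R.
\end{equation}

Let $Z$ be a random variable with distribution function $F$, and let $U$ be uniform on $[-1,1]$ and independent of $Z$. Then
\[
X:=Z+U
\]
has the density
\[
\frac12\,\Prob(x-1\leq Z\leq x+1)=\frac{F(x+1)-F(x-1)}{2}=\Psi(x).
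\]

Functions are real valued, and $\N=\{1,2,\dots\}$. We write $C_B(\R)$ for the bounded continuous functions and $C_U(\R)$ for the uniformly continuous ones. The modulus of continuity is $\omega(f,\theta):=\sup_{|x-y|\leq\theta}|f(x)-f(y)|$.

\section{Main Results}

For $n\in\N$ and weights $w_1,\dots,w_r\geq0$ with sum $1$, the operators of \cite{AY} are
\begin{align*}
\A_n(f)(x)&=\int_{-\infty}^{\infty}f\Big(\frac vn\Big)\Psi(nx-v)\,dv,\\
\A_n^*(f)(x)&=\int_{-\infty}^{\infty}\Big(n\int_{v/n}^{(v+1)/n}f(t)\,dt\Big)\Psi(nx-v)\,dv,\\
\overline{\A_n}(f)(x)&=\int_{-\infty}^{\infty}\sum_{s=1}^rw_sf\Big(\frac vn+\frac{s}{nr}\Big)\Psi(nx-v)\,dv.
\end{align*}
Let $\Op_n$ denote any one of them. The substitution $h=nx-v$ gives
\begin{equation}\label{rep}
\Op_n(f)(x)=\E f\Big(x+\frac Yn\Big),\qquad Y:=S-X,\qquad 0\leq S\leq\sigma,
\end{equation}
where $S$ is independent of $X$ and
\begin{itemize}
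\item for $\A_n$, $S=0$ and $\sigma=0$;
\item for $\A_n^*$, $S$ is uniform on $[0,1]$ and $\sigma=1$;
\item for $\overline{\A_n}$, $\Prob(S=s/r)=w_s$ and $\sigma=1$.
\end{itemize}

We begin with the tails of the kernel. The case $t=n^{1-\alpha}$ is \cite[Theorem 1]{AY}.

\begin{theorem}\label{tail}
For every $t\geq0$ we have $\Prob(|X|\geq t)<Ke^{-\lambda t}$.
\end{theorem}

\begin{proof}
If $|X|\geq t$, then $Z\geq t-1$ or $Z\leq1-t$. By (\ref{F}), each of these two events has probability less than $\frac12Ke^{-\lambda t}$.
\end{proof}

\begin{proposition}\label{mom}
For $k\in\N$, $T\geq0$ and $0<\tau\leq1$,
\[
\E\big(|X|^k\mathbf 1_{\{|X|\geq T\}}\big)\leq\frac{K\,k!}{(\tau\lambda)^k}\,e^{-(1-\tau)\lambda T}.
\]
\end{proposition}

\begin{proof}
Write $|X|^k=\int_0^{|X|}kt^{k-1}dt$. By Tonelli's theorem, Theorem \ref{tail} and the inequality $\max(t,T)\geq\tau t+(1-\tau)T$, the expectation is
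\[
\int_0^\infty kt^{k-1}\,\Prob\big(|X|\geq\max(t,T)\big)\,dt
\leq Ke^{-(1-\tau)\lambda T}\int_0^\infty kt^{k-1}e^{-\tau\lambda t}\,dt.
\]
The last integral equals $k!/(\tau\lambda)^k$.
\end{proof}

Taking $T=0$ and $\tau=1$, and using $(1+a)^k\leq2^{k-1}(1+a^k)$ for $a\geq 0$, we get
\begin{equation}\label{mk}
\E|Y|^k\leq m_k:=
\begin{cases}
K\,k!/\lambda^k,&\sigma=0,\\
2^{k-1}\big(1+K\,k!/\lambda^k\big),&\sigma=1.
\end{cases}
\end{equation}
Hence $\Op_n(f)$ is defined, and (\ref{rep}) holds, for every continuous $f$ of at most polynomial growth. This covers $C_U(\R)$ and every function with a bounded derivative of some order.

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $0<\alpha<1$ and $n\in\N$ with $n^{1-\alpha}>2$, and put $\delta_n:=\frac{1}{n^{\alpha}}+\frac{\sigma}{n}$.
\begin{itemize}
\item[(i)] If $f\in C_B(\R)$, then
\[
\Vert\Op_n(f)-f\Vert_\infty\leq\omega(f,\delta_n)+\frac{2\big(q+\frac1q\big)\Vert f\Vert_\infty}{B^{\beta(n^{1-\alpha}-1)}}=:\varepsilon_n(f).
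\]
In particular, $\Op_n(f)\to f$ uniformly if $f\in C_B(\R)\cap C_U(\R)$.
\item[(ii)] If $N\in\N$, $f\in C^N(\R)$, $f^{(N)}\in C_B(\R)$ and $x\in\R$, then
\[
\Big|\Op_n(f)(x)-f(x)-\sum_{k=1}^N\frac{f^{(k)}(x)}{k!}\,\Op_n\big((\cdot-x)^k\big)(x)\Big|\leq\Delta_n,
\]
where
\[
\Delta_n:=\omega\big(f^{(N)},\delta_n\big)\frac{\delta_n^N}{N!}
+2K\Vert f^{(N)}\Vert_\infty\Big(\frac{2+\sigma}{n\beta\ln B}\Big)^NB^{-\beta n^{1-\alpha}/2}
\]
tends to $0$ as $n\to\infty$.
\item[(iii)] Under the assumptions of {\rm(ii)},
\[
|\Op_n(f)(x)-f(x)|\leq\sum_{k=1}^N\frac{|f^{(k)}(x)|}{k!}\,\frac{m_k}{n^k}+\Delta_n.
\]
In particular, the error at $x$ is at most $\Delta_n$ if $f'(x)=\dots=f^{(N)}(x)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
We treat (i) as the case $N=0$, with $0^0=1$. Fix $x$ and put $T:=n^{1-\alpha}$. By Taylor's formula with the Lagrange remainder,
\[
\rho(h):=f(x+h)-\sum_{k=0}^N\frac{f^{(k)}(x)}{k!}h^k=\frac{h^N}{N!}\big(f^{(N)}(\xi)-f^{(N)}(x)\big)
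\]
for some $\xi$ with $|\xi-x|\leq|h|$; for $N=0$ take $\xi=x+h$. If $|X|<T$, then $|Y|/n\leq\delta_n$. If $|X|\geq T$, then $|Y|\leq(1+\frac\sigma2)|X|$, because $T>2$. Therefore
\begin{equation}\label{key}
\Big|\rho\Big(\frac Yn\Big)\Big|\leq\omega\big(f^{(N)},\delta_n\big)\frac{\delta_n^N}{N!}
+\frac{2\Vert f^{(N)}\Vert_\infty}{N!}\Big(\frac{2+\sigma}{2n}\Big)^N|X|^N\mathbf 1_{\{|X|\geq T\}}.
\end{equation}
By (\ref{rep}), the quantity to be estimated in (i) and (ii) is $|\E\rho(Y/n)|$. Take expectations in (\ref{key}). For $N=0$, Theorem \ref{tail} gives (i). For $N\geq1$, Proposition \ref{mom} with $k=N$ and $\tau=\frac12$ gives (ii). Finally, (iii) follows from (ii) and (\ref{mk}), since $\Op_n((\cdot-x)^k)(x)=n^{-k}\,\E Y^k$.
\end{proof}

\begin{remark}\label{compare}
We compare Theorem \ref{main} with the statements in \cite{AY}. Part (i) is exactly Theorems 2--4 there.

In Theorems 10--12, the term containing $\omega$ is the same as ours. (We read $\omega(f,\cdot)$ in Theorem 12(ii) as $\omega(f^{(N)},\cdot)$, as in its proof.) The moment constants there are our $m_k$ plus a positive term. The exponentially small terms are the following multiples of $K\Vert f^{(N)}\Vert_\infty\, n^{-N}B^{-\beta n^{1-\alpha}/2}$:
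\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 &\text{in \cite{AY}}&\text{in Theorem \ref{main}}\\ \hline
\A_n&\dfrac{4\cdot2^{N}}{\beta^N}&\dfrac{2\cdot2^N}{(\beta\ln B)^N}\\
\A_n^*,\ \overline{\A_n}&\dfrac{2^N}{N!}+\dfrac{2\cdot4^N}{\beta^N}&\dfrac{2\cdot3^N}{(\beta\ln B)^N}
\end{array}
\]
Thus parts (i)--(iii) of Theorems 10--12 follow, with smaller constants, whenever $B\geq e$. They follow for every $B>1$ once $\beta^N$ is replaced by $(\beta\ln B)^N$.

The uniform estimates in parts (iv) need no correction. Indeed, (\ref{rep}) and (\ref{mk}) give $\Vert\Op_n(f)-f\Vert_\infty\leq\Vert f'\Vert_\infty m_1/n$ for every $B>1$, and this is at most the term $k=1$ of the bounds stated there.
\end{remark}

\begin{remark}
For $B=e$, the function $2\nu_{q,\beta}-1$ is the half hyperbolic tangent of \cite{AY2}, and the kernel of that paper equals $\Psi$. So Theorem \ref{main} applies to its operators as well. A factor $(\ln B)^{-N}$ also occurs in the display of \cite[Theorem 10(iv)]{AY2}, although the base in that paper is $e$.
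\end{remark}

The higher order proofs in \cite{AY} use the inequality $t^N\leq2^NN!\,B^{t/2}$. It holds for all $t\geq0$ if $B\geq e$, but not if $B$ is close to $1$. The next result shows that the statements themselves are affected, and that the growth $(\ln B)^{-N}$ of $\Delta_n$ as $B\to1^+$ has the right order.

\begin{proposition}\label{false}
Fix $q,\beta>0$ and $n,N\in\N$. There is $c>0$ such that, for every $B>1$ sufficiently close to $1$, some smooth compactly supported $f$ vanishes near $0$ and satisfies
\[
\Vert f^{(N)}\Vert_\infty=1,\qquad \Op_n(f)(0)\geq\frac{c}{(\beta\ln B)^N}.
\]
Consequently, for each fixed $\alpha\in(0,1)$ with $n^{1-\alpha}>2$, parts {\rm(i)--(iii)} of \cite[Theorems 10--12]{AY} fail for all $B$ sufficiently close to $1$.
\end{proposition}

\begin{proof}
Choose a smooth $g\geq0$ supported in $[1,2]$ with $\Vert g^{(N)}\Vert_\infty=1$, and let $f(t):=\lambda^{-N}g(\lambda t)$. The distribution function $y\mapsto F(y/\lambda)$ of $\lambda Z$ is strictly increasing and does not depend on $B$. Hence $c:=\frac12\E g(-\lambda Z/n)$ is positive and does not depend on $B$. Since $|Y+Z|=|S-U|\leq2$,
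\[
\lambda^N\Op_n(f)(0)=\E g\Big(\frac{\lambda Y}{n}\Big)\geq2c-\frac{2\lambda}{n}\Vert g'\Vert_\infty\geq c
\]
for all small $\lambda$.

Now take $x=0$ in the cited inequalities. As $f$ and all its derivatives vanish at $0$, the sums over $k$ disappear and each left side equals $\Op_n(f)(0)$, which tends to infinity as $B\to1^+$. The right sides stay bounded, because $\omega(f^{(N)},\delta_n)\leq2$, $K\to q+\frac1q$, and the coefficients from \cite{AY} listed in Remark \ref{compare} do not depend on $B$.
\end{proof}

The statements on global smoothness and simultaneous approximation follow from (\ref{rep}) by the arguments of \cite{AY}, which now need to be given only once.

\begin{theorem}\label{smooth}
Let $n\in\N$.
\begin{itemize}
\item[(i)] If $f\in C_B(\R)\cup C_U(\R)$ and $\theta>0$, then $\omega(\Op_n(f),\theta)\leq\omega(f,\theta)$, with equality for $f(x)=x$. In particular, $\Op_n$ maps $C_U(\R)$ into itself.
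\item[(ii)] If $k\geq0$, $f\in C^k(\R)$ and $f^{(k)}$ has at most polynomial growth, then $\Op_n(f)\in C^k(\R)$ and $(\Op_n(f))^{(k)}=\Op_n(f^{(k)})$.
\end{itemize}
\end{theorem}

\begin{proof}
For $|x-y|\leq\theta$ we have $|f(x+Y/n)-f(y+Y/n)|\leq\omega(f,\theta)$, and taking expectations gives the inequality in (i). For $f(x)=x$, the function $\Op_n(f)-f$ is constant, so equality holds.

In (ii), all of $f,\dots,f^{(k)}$ have at most polynomial growth. For $x$ in a bounded interval and $0\leq j\leq k$, we thus have $|f^{(j)}(x+Y/n)|\leq C(1+|Y|^p)$ with some $C>0$ and $p\in\N$. This bound is integrable by (\ref{mk}), so we may differentiate and pass to limits under the expectation.
\end{proof}

By (ii), applying Theorem \ref{main} and Theorem \ref{smooth}(i) to $f^{(k)}$ gives \cite[Theorems 8, 9 and 13]{AY}. For $1<B<e$, the last of these is obtained with the correction described in Remark \ref{compare}.

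\section{Iterated Neural Network Operators of Convolution Type}

The estimates for iterates, \cite[Theorems 14 and 15]{AY}, follow for each of the three families by the telescoping argument of \cite{An24} and \cite{AY}.

\begin{theorem}
Let $0<\alpha<1$ and $f\in C_B(\R)$, and let $k_1\leq\dots\leq k_\ell$ be positive integers with $k_1^{1-\alpha}>2$. Then
\[
\Vert\Op_{k_\ell}\cdots\Op_{k_1}(f)-f\Vert_\infty
\leq\sum_{p=1}^\ell\Vert\Op_{k_p}(f)-f\Vert_\infty
\leq\sum_{p=1}^\ell\varepsilon_{k_p}(f)\leq\ell\,\varepsilon_{k_1}(f).
\]
In particular, $\Vert\Op_n^\ell(f)-f\Vert_\infty\leq\ell\,\Vert\Op_n(f)-f\Vert_\infty\leq\ell\,\varepsilon_n(f)$ whenever $n^{1-\alpha}>2$.
\end{theorem}

\begin{proof}
By (\ref{rep}) and Theorem \ref{smooth}(ii) with $k=0$, each $\Op_n$ is a linear map of $C_B(\R)$ into itself with norm at most $1$. For $g\in C_B(\R)$, the identity $\Op_n(g)-f=\Op_n(g-f)+(\Op_n(f)-f)$ therefore gives
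\[
\Vert\Op_n(g)-f\Vert_\infty\leq\Vert g-f\Vert_\infty+\Vert\Op_n(f)-f\Vert_\infty.
\]
The first inequality follows by induction on $\ell$. The second is Theorem \ref{main}(i), and the third holds because $\varepsilon_n(f)$ is nonincreasing in $n$.
\end{proof}

\end{document}
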